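# A characterization of well-posedness for state-constrained optimal control without order or linear independence assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider optimal control problems for nonlinear ODEs with a fixed initial state, terminal equalities, finitely many state constraints and an arbitrary compact control set. The data are perturbed in the $C^2$ norm with respect to the state and the control, uniformly in time. The reference control is a normal Pontryagin extremal of a problem whose data are continuous in time. We prove that three conditions are necessary and sufficient for local existence, uniqueness and continuous dependence of the optimal control in $L^2$. They are the absence of singular multipliers, stability of the minimum of the Hamiltonian on the completed graphs of the adjoint arcs, and positivity of a second variation for every multiplier. No order or linear independence of the state constraints is assumed. Under these conditions the solution is Hölder continuous with exponent $1/2$, and it is a $W^{1,2}$ function of any finite-dimensional parameter that enters the data smoothly. Conversely, every scalar $W^{1,2}$ function of one parameter arises in this way.

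**Keywords:** optimal control, state constraints, well-posedness, nonunique multipliers, second order conditions, stability and sensitivity analysis.

## 1. Introduction

The first question of stability analysis is whether a solution of an optimal control problem persists, remains locally unique and moves continuously when the data are perturbed. One would like to answer it by conditions which involve only the reference solution and which are both necessary and sufficient.

For control constraints, Lipschitz stability was characterized by Dontchev and Malanowski (2000). For first order state constraints, sufficient conditions were given by Malanowski (1995) and by Dontchev and Hager (1998). Malanowski (2007), which is our starting point, characterized joint Lipschitz stability and directional differentiability of solutions and multipliers for one such constraint. Hermant (2009) obtained sufficient conditions for a second order constraint. Bonnans and Hermant (2009) treated higher orders in the case of finitely many junction points. For a recent survey of related regularity properties, see Jork, Osmolovskii and Veliov (2024).

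In these results on state constraints, every constraint has a well-defined order and a linear independence condition holds. Linear independence is necessary for the property studied in Malanowski (2007), but that property includes stability of the multipliers. Linear independence fails, for instance, if more constraints are active than there are controls, if a scalar control is saturated at a contact point, or if the order of a constraint changes on the contact set. The results quoted do not say whether the optimal control is then stable.

In finite dimensions the corresponding question was settled by Kojima (1980) under the Mangasarian–Fromovitz condition, which Günzel and Jongen (2006) later showed to be necessary. The solutions need not be Lipschitz continuous (Robinson, 1982). The difference between primal and primal-dual stability is discussed by Benko and Rockafellar (2024). In infinite dimensions, abstract links between Hölder stability, tilt stability and uniform quadratic growth are known under a constraint qualification (Bonnans and Shapiro, 2000, Section 5.1; Mordukhovich and Nghia, 2014). They have been made explicit for elliptic problems with control constraints (Mordukhovich and Nghia, 2014; Qui and Wachsmuth, 2017).

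In this paper we characterize well-posedness at a normal extremal of a state-constrained problem with an arbitrary compact control set (Theorem 3). The reference data are continuous in time, and the perturbations are small in $C^2$ with respect to the state and the control, uniformly in time. Nothing is assumed about the order of the constraints, the contact set, the uniqueness of the multipliers, or convexity. One of the resulting conditions is specific to state constraints and appears to be new. A perturbation can split an atom of a multiplier. Therefore the Hamiltonian must have a stable minimum for a whole parallelotope of adjoint vectors, most of which never occur along the reference extremal.

We also determine what remains of sensitivity analysis in this generality. For smooth finite-dimensional families of data, the sensitivity derivatives exist almost everywhere and are square integrable (Theorem 2). No more regularity is true in general (Proposition 2). Our perturbations are more general than those of Malanowski (2007) and our stability property is weaker than Lipschitz continuity, so neither characterization contains the other.

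Section 2 introduces the problem, and Section 3 the three conditions. Their sufficiency and the sensitivity results are proved in Section 4, and their necessity in Section 5.

## 2. Optimal control problem

Let $U\subset\mathbb R^m$ be a nonempty compact set. A *control* is a measurable function $u:[0,1]\to U$. Fix closed balls $B_n\subset\mathbb R^n$ and $B_m\subset\mathbb R^m$ centered at the origin, with $U\subset\operatorname{int}B_m$. The parameter is the collection of data $\pi=(\varphi_\pi,f_\pi,g_\pi,\psi_\pi,\vartheta_\pi)$, where

$$(\varphi_\pi,f_\pi):[0,1]\times B_n\times B_m\to\mathbb R\times\mathbb R^n,\qquad (g_\pi,\psi_\pi):B_n\to\mathbb R\times\mathbb R^l,\qquad \vartheta_\pi:[0,1]\times B_n\to\mathbb R^k .$$

All these functions are of class $C^2$ in $(x,u)$. The functions $\varphi_\pi,f_\pi$ are measurable in $t$, while $\vartheta_\pi,D_x\vartheta_\pi,D^2_{xx}\vartheta_\pi$ are continuous in $(t,x)$. For $r=0,1,2$, let $|\pi|_r$ be the largest of the essential suprema of the norms of these functions and of their $(x,u)$-derivatives of order at most $r$. We require $|\pi|_2<\infty$, and convergence of data always refers to $|\cdot|_2$. Consider the problem

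$$(\mathrm O)_\pi\qquad\text{minimize}\quad J_\pi(u):=\int_0^1\varphi_\pi(t,x(t),u(t))\,dt+g_\pi(x(1))\tag{1}$$

over all controls $u$, subject to

$$\dot x(t)=f_\pi(t,x(t),u(t))\ \text{ for a.a. }t,\qquad x(0)=0,\tag{2}$$

$$\psi_\pi(x(1))=0,\qquad \vartheta_\pi(t,x(t))\le0\ \text{ for all }t\in[0,1].\tag{3}$$

The Hamiltonian is $H_\pi(t,x,u,p)=\varphi_\pi(t,x,u)+\langle p,f_\pi(t,x,u)\rangle$. In a triple $\lambda=(p,\beta,\mu)$ we always have $\beta\in\mathbb R^l$, and $\mu$ is a vector of $k$ nonnegative finite measures on $[0,1]$. We put $|\lambda|=\sum_i|\beta_i|+\sum_i\mu_i([0,1])$. The triple is a *multiplier* of a feasible pair $(x,u)$, and $(x,u,\lambda)$ is an *extremal*, if

$$p(t)=D(g_\pi+\langle\beta,\psi_\pi\rangle)(x(1))+\int_t^1D_xH_\pi(s,x,u,p)\,ds+\int_{(t,1]}D_x\vartheta_\pi^*(s,x(s))\,d\mu(s)\quad\text{for all }t,\tag{4}$$

$$u(t)\text{ minimizes }H_\pi(t,x(t),\cdot,p(t))\text{ on }U\text{ for a.a. }t,\tag{5}$$

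$$\vartheta_{\pi,i}(t,x(t))=0\ \text{ on }\operatorname{supp}\mu_i,\qquad i=1,\dots,k.\tag{6}$$

Equation (4) determines $p$ from $(x,u,\beta,\mu)$. A *singular multiplier* is a triple with $|\lambda|>0$ that satisfies (4)–(6) with $\varphi_\pi$ and $g_\pi$ replaced by zero. The Lagrangian is

$$\mathcal L_\pi(x,u,\lambda)=\int_0^1\big(H_\pi(t,x,u,p)-\langle p,\dot x\rangle\big)dt+(g_\pi+\langle\beta,\psi_\pi\rangle)(x(1))+\int_{[0,1]}\langle\vartheta_\pi(t,x),d\mu\rangle .$$

The reference data are written without a subscript: $\widehat\pi=(\varphi,f,g,\psi,\vartheta)$. We make two standing assumptions.

**(I)** The functions $\varphi,f$ and their $(x,u)$-derivatives up to order two are continuous in $(t,x,u)$.

**(II)** The pair $(\widehat x,\widehat u)$ is feasible for $(\mathrm O)_{\widehat\pi}$, we have $\widehat x(t)\in\operatorname{int}B_n$ for all $t$, and the set $\Lambda$ of its multipliers is nonempty.

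A hat over a function means evaluation along $(\widehat x,\widehat u)$. The letter $C$ denotes generic constants, and $\|\cdot\|_r$, $\|\cdot\|_{1,2}$ are the norms of $L^r$ and $W^{1,2}$. Let $\mathcal U_\rho$ be the set of controls with $\|u-\widehat u\|_2\le\rho$. We only use neighborhoods of $\widehat\pi$ and $\widehat u$ so small that the solutions of (2) exist and stay in $\operatorname{int}B_n$. By Gronwall's lemma, the trajectories corresponding to $(\pi,u)$ and $(\pi',u')$ satisfy

$$\|x'-x\|_\infty\le C(\|u'-u\|_1+|\pi'-\pi|_0),\qquad \|x'-x\|_{1,2}\le C(\|u'-u\|_2+|\pi'-\pi|_0).\tag{7}$$

The property to be characterized is local well-posedness in the sense of Hadamard.

**(H)** There are $\rho,\theta>0$ such that, whenever $|\pi-\widehat\pi|_2<\theta$, the functional $J_\pi$ has exactly one minimizer $u_\pi$ among the feasible controls in $\mathcal U_\rho$. Moreover, $u_{\widehat\pi}=\widehat u$ and the map $\pi\mapsto u_\pi\in L^2$ is continuous.

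For a triple $\lambda$ satisfying (4) at the reference point, define the *completed graph* of $p$:

$$\Gamma(\lambda)=\big\{\big(t,\;p(t)+D_x\widehat\vartheta^*(t)\nu\big)\;\big|\;t\in[0,1],\ \nu\in\mathbb R^k,\ 0\le\nu_i\le\mu_i(\{t\})\text{ for all }i\big\}.\tag{8}$$

This set is compact. Indeed, the atoms of $\mu$ are summable, $p$ is right continuous, and its left limits correspond to $\nu=\mu(\{t\})$.

**Lemma 1** *Let $\pi_j\to\widehat\pi$ and $u_j\to\widehat u$ in $L^2$, and let $x_j$ and $\lambda_j$ satisfy (2) and (4) for $(\pi_j,u_j)$. Suppose that $\beta_j\to\beta$ and $\mu_j\to\mu$ weakly$^*$. Let $\lambda=(p,\beta,\mu)$ satisfy (4) at the reference point, and put*

$$n_j(t)=\int_{(t,1]}D_x\widehat\vartheta^*\,d(\mu_j-\mu).\tag{9}$$

*Then $p_j-p-n_j\to0$ uniformly, $p_j\to p$ boundedly a.e., and $\sup_t\operatorname{dist}\big((t,p_j(t)),\Gamma(\lambda)\big)\to0$.*

In this situation we write $\lambda_j\to\lambda$.

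*Proof.* The functions $p_j$ and $n_j$ are uniformly bounded, and $n_j(t)\to0$ unless $t$ is an atom of $\mu$. Subtracting the adjoint equations gives, uniformly in $t$,

$$|(p_j-p-n_j)(t)|\le o(1)+C\int_t^1|p_j-p|\,ds\le o(1)+C\int_t^1|p_j-p-n_j|\,ds .$$

Gronwall's lemma yields the first two assertions.

Let $t_j\to\tau$. Any weak$^*$ cluster point of the restrictions of $\mu_j$ to $(t_j,1]$ lies between $0$ and $\mu$, vanishes on $[0,\tau)$, and agrees with $\mu$ on $(\tau,1]$. It therefore equals $\mu|_{(\tau,1]}+\nu\delta_\tau$ with $0\le\nu\le\mu(\{\tau\})$. By (4), every cluster point of $(t_j,p_j(t_j))$ belongs to $\Gamma(\lambda)$. ■

**Lemma 2** *Let $(x,u,\lambda)$ satisfy (2) and (4). Let $u'=u+\Delta$ be a control, and let $x'=x+z$ be any Lipschitz arc in $B_n$ with $z(0)=0$. Put $G=g_\pi+\langle\beta,\psi_\pi\rangle$. Then $\mathcal L_\pi(x',u',\lambda)-\mathcal L_\pi(x,u,\lambda)=E+R$, where, with the arguments $t$ and $p(t)$ omitted,*

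$$\begin{aligned}E={}&\int_0^1\big(H_\pi(x,u')-H_\pi(x,u)\big)dt,\\ R={}&\int_0^1\big(H_\pi(x',u')-H_\pi(x,u')-D_xH_\pi(x,u)z\big)dt+G(x'(1))-G(x(1))-DG(x(1))z(1)\\&+\int_{[0,1]}\big\langle\vartheta_\pi(x')-\vartheta_\pi(x)-D_x\vartheta_\pi(x)z,\,d\mu\big\rangle .\end{aligned}\tag{10}$$

*We have $|R|\le C(1+|\lambda|)\|z\|_\infty(\|z\|_\infty+\|\Delta\|_1)$.*

*In the situation of Lemma 1, suppose that $0<s_j\to0$, $z_j/s_j\to y$ uniformly and $\Delta_j/s_j\rightharpoonup v$ in $L^2$. Then $2R_j/s_j^2$ converges to*

$$\Omega_\lambda(y,v):=\int_0^1\big(\langle y,D^2_{xx}\widehat Hy\rangle+2\langle y,D^2_{xu}\widehat Hv\rangle\big)dt+\big\langle y(1),D^2(g+\langle\beta,\psi\rangle)(\widehat x(1))y(1)\big\rangle+\sum_i\int_{[0,1]}\langle y,D^2_{xx}\widehat\vartheta_iy\rangle\,d\mu_i .$$

*Proof.* Substituting (4) into $\int\langle p,\dot z\rangle\,dt$ and applying Fubini's theorem gives (10). The estimate of $R$ follows from Taylor's formula.

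For the last assertion, write the Taylor remainders in integral form. The averaged second derivatives of $H_{\pi_j}$ converge boundedly in measure, hence in $L^2$. Those of $G_j$ and $\vartheta_{\pi_j}$ converge uniformly. Each term contains the weakly convergent factor $\Delta_j/s_j$ at most once, so we may pass to the limit. ■

## 3. Normality, regularity and coercivity conditions

We first consider minimization over $U$. A function $K$ has *growth* $c>0$ if there is $u_0\in U$ such that $K(u)\ge K(u_0)+c|u-u_0|^2$ for all $u\in U$. Property (b) below is tilt stability (Poliquin and Rockafellar, 1998) of the global minimum. Its connection with uniform growth is well known (see Bonnans and Shapiro, 2000, Section 5.1). We include the proof because its formulas are needed later.

**Lemma 3** *For $K\in C^2(B_m)$ the following are equivalent.*

*(a) Every function in some $C^2$-neighborhood of $K$ has exactly one minimizer on $U$.*

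*(b) For all $a$ in some neighborhood of $0\in\mathbb R^m$, the function $K-\langle a,\cdot\rangle$ has exactly one minimizer $\omega(a)$ on $U$, and $\omega$ is Lipschitz continuous.*

*(c) There is $c>0$ such that every function in some $C^2$-neighborhood of $K$ has growth $c$.*

*Proof.* Clearly (c) implies (a). Adding two growth inequalities shows that it also implies (b).

Assume (a). Let $K'$ be close to $K$ and let $c$ be small. For $|a|\le2c\max_U|u|$, the function $K'-c|\cdot|^2-\langle a,\cdot\rangle$ has a unique minimizer $w(a)$, which is continuous in $a$ by compactness of $U$. Brouwer's theorem gives $a$ with $a=-2cw(a)$. Then $w(a)$ minimizes $K'-c|\cdot-w(a)|^2$, which proves (c).

Assume (b). The concave function $\Phi(a)=\min_U(K-\langle a,\cdot\rangle)$ has gradient $-\omega(a)$. Put $e_a(u)=K(u)-\langle a,u\rangle-\Phi(a)$. For small $a,b$ and all $u\in U$,

$$e_a(u)\ge\Phi(a+b)-\Phi(a)+\langle b,u\rangle=\langle b,u-\omega(a)\rangle-\int_0^1\langle b,\omega(a+rb)-\omega(a)\rangle\,dr,\tag{11}$$

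with equality for $u=\omega(a+b)$. Taking for $b$ a fixed small multiple of $u-\omega(a)$, we get $e_a(u)\ge2c|u-\omega(a)|^2$ with some $c>0$.

Now let $\delta=\|K'-K\|_{C^2}$ be small. By Brouwer's theorem there is $a$ with $|a|\le\delta$ and $a=-D(K'-K)(\omega(a))$. Taylor's formula gives

$$K'(u)-K'(\omega(a))\ge e_a(u)-\frac\delta2|u-\omega(a)|^2\ge\Big(1-\frac\delta{4c}\Big)e_a(u),\tag{12}$$

and (c) follows. ■

A function with these properties will be called *regular*. For a regular $K$ define

$$\sigma_K(w)=\lim_{\delta\downarrow0}\ \sup_{|a|<\delta}\langle w,D\omega(a)w\rangle,\qquad q_K(v)=\sup_{w\in\mathbb R^m}\{2\langle w,v\rangle-\sigma_K(w)\},\tag{13}$$

where $a$ runs over the points of differentiability of $\omega$. Thus $\sigma_K$ is the generalized second derivative of $-\Phi$ in the sense of Cominetti and Correa (1990). Since $\omega$ is monotone and Lipschitz, $\sigma_K$ is continuous and $0\le\sigma_K(w)\le C|w|^2$. The function $q_K$ takes values in $[0,+\infty]$.

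REMARK 1 Let $U$ be a convex polytope and let $u_0$ minimize $K$. Let $F$ be the face of $U$ on which $\langle DK(u_0),\cdot\rangle$ is minimal, and let $T$ be the linear space parallel to $F$. Then $K$ is regular if and only if $u_0$ is the only minimizer and $D^2K(u_0)$ is positive definite on $T$ (Poliquin and Rockafellar, 1998). In that case

$$q_K(v)=\langle v,D^2K(u_0)v\rangle\ \text{ for }v\in T,\qquad q_K(v)=+\infty\ \text{ otherwise}.$$

Indeed, $\omega(a)\in F$ for small $a$, and the first order conditions give
$$\langle w,D\omega(a)w\rangle\le\max_{v\in T}\{2\langle w,v\rangle-\langle v,D^2K(\omega(a))v\rangle\}.$$
Equality holds if $\omega(a)$ lies in the relative interior of $F$. This happens for $a=DK(u)-DK(u_0)$, where $u$ is any relative interior point of $F$ close to $u_0$.

**Lemma 4** *Let $K$ be regular, let $K_j\to K$ in $C^2$, let $u_j$ minimize $K_j$ on $U$, and let $0<s_j\to0$. Then, for every $w\in\mathbb R^m$,*

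$$\limsup_{j\to\infty}\ \max_{u\in U}\Big\{\frac{2\langle w,u-u_j\rangle}{s_j}-\frac{2(K_j(u)-K_j(u_j))}{s_j^2}\Big\}\le\sigma_K(w).\tag{14}$$

*Proof.* By (12), $u_j=\omega(a_j)$ and $K_j(u)-K_j(u_j)\ge\kappa_je_{a_j}(u)$, where $a_j\to0$ and $\kappa_j\to1$. Apply (11) with $b=s_jw/\kappa_j$. By the mean value inequality for Lipschitz functions, the integral in (11) is at most $\frac12(s_j/\kappa_j)^2(\sigma_K(w)+o(1))$. ■

We can now formulate the conditions.

**(B1)** (*Normality*) The pair $(\widehat x,\widehat u)$ has no singular multiplier.

**(B2)** (*Regularity on the completed graph*) For every $\lambda\in\Lambda$ and every $(t,\bar p)\in\Gamma(\lambda)$, the function $H(t,\widehat x(t),\cdot,\bar p)$ is regular.

Since $\Gamma(\lambda)$ is compact, (B2) and (I) give, for each $\lambda\in\Lambda$, constants $c_\lambda,\eta_\lambda>0$ such that

$$K\text{ has growth }c_\lambda\quad\text{if}\quad\|K-H(t,\widehat x(t),\cdot,\bar p)\|_{C^2}\le\eta_\lambda\ \text{ for some }(t,\bar p)\in\Gamma(\lambda).\tag{15}$$

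Let $\omega_\lambda(t,a)$, $\sigma_\lambda(t,w)$ and $q_\lambda(t,v)$ be the objects associated with $K=H(t,\widehat x(t),\cdot,p(t))$. They are Borel functions: $\omega_\lambda$ depends continuously on $(t,p(t),a)$, the first supremum in (13) is a supremum of countably many difference quotients, and the second may be taken over rational $w$. Define

$$\mathcal E_\lambda=\left\{(y,v)\in W^{1,2}\times L^2\ \middle|\ \begin{aligned}&\dot y=D_x\widehat fy+D_u\widehat fv,\quad y(0)=0,\quad D\widehat\psi\,y(1)=0,\\&D_x\widehat\vartheta_i(t)y(t)=0\ \text{ on }\operatorname{supp}\mu_i,\quad i=1,\dots,k\end{aligned}\right\}.$$

**(B3)** (*Coercivity*) For every $\lambda\in\Lambda$,

$$\Omega_\lambda(y,v)+\int_0^1q_\lambda(t,v(t))\,dt>0\qquad\text{for all nonzero }(y,v)\in\mathcal E_\lambda .$$

REMARK 2 If $\widehat u(t)\in\operatorname{int}U$, then $q_\lambda(t,v)=\langle v,D^2_{uu}\widehat H(t)v\rangle$. Thus (B3) is the counterpart of the coercivity condition in Malanowski (2007), with $\operatorname{supp}\mu_i$ as the strongly active set. Condition (B1) implies that no state constraint is active at $t=0$, since otherwise a Dirac measure at $0$ gives a singular multiplier. Condition (B2) allows $\widehat u$ to jump only at atoms of $\mu$. In particular, it excludes ordinary bang-bang switchings, which are unstable under perturbations that are merely measurable in time.

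EXAMPLE 1 Let $\dot x=u$ with $U=[-3,3]^2$, let $g=0$, omit $\psi$, and put

$$\varphi=1-\cos u_1+\tfrac12u_2^2-2u_2,\qquad\vartheta_\pm=x_2\pm x_1-(1-t)^2 .$$

Feasibility implies $x_2(1)\le0$, so $J(u)\ge c\|u\|_2^2$ for some $c>0$. Hence $\widehat u=0$ is the global solution. Its only multiplier has $\mu_\pm=\delta_1$, with $p=(0,2)$ on $[0,1)$ and $p(1)=0$. Conditions (B1) and (B3) hold. The Hamiltonian is regular at both values of $p$ and on the segment between them.

However, $\Gamma(\lambda)$ also contains the points $(1,(-a,a))$ for $0\le a\le1$. The function $1-\cos u_1-au_1$ is minimized at $0$ for $a=0$, at $3$ for $a=1$, and never in $(\pi/2,3)$. It therefore has two minimizers for some $a$, and (B2) fails. By Theorem 3 below, this problem does not satisfy (H).

## 4. Stability and sensitivity results

We call $(\pi,x,u,\lambda)$ an *$\varepsilon$-extremal* if:

- $|\pi-\widehat\pi|_2\le\varepsilon$ and $u\in\mathcal U_\varepsilon$;
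- equations (2) and (4) hold, and the minimum in (5) is attained to within $\varepsilon$;
- $\vartheta_{\pi,i}(t,x(t))\ge0$ on $\operatorname{supp}\mu_i$ for all $i$.

The constraints (3) are not required.

**Lemma 5** *Assume (B1) and (B2). Every sequence of $\varepsilon_j$-extremals with $\varepsilon_j\to0$ has a subsequence along which $\lambda_j\to\lambda\in\Lambda$. Moreover, there are $\varepsilon_0,c,N>0$ such that every $\varepsilon_0$-extremal satisfies $|\lambda|<N$, and $H_\pi(t,x(t),\cdot,p(t))$ has growth $c$ for a.a. $t$.*

*Proof.* If $|\lambda_j|$ is bounded, Lemma 1 gives a convergent subsequence. The limit satisfies (5) and $\int\widehat\vartheta_i\,d\mu_i\ge0$, hence also (6).

If $|\lambda_j|\to\infty$ along a subsequence, divide $\lambda_j$ and the cost by $|\lambda_j|$ and repeat the argument with zero limiting cost. Weak$^*$ convergence of nonnegative measures on $[0,1]$ preserves total mass. So the limit is a singular multiplier, contrary to (B1).

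If the second assertion failed for $\varepsilon_0=c=1/j$ and $N=j$, for every $j$, then the first assertion, Lemma 1 and (15) would give a contradiction. ■

The positive results of this section all follow from the next inequality.

**Proposition 1** *Assume (B1)–(B3). There are $\varepsilon\in(0,\varepsilon_0]$ and $\gamma,C_0>0$ with the following property. Let $\pi,\pi'$ be within distance $\varepsilon$ of $\widehat\pi$. Let $(x,u,\lambda)$ be an extremal of $(\mathrm O)_\pi$ and let $u'$ be feasible for $(\mathrm O)_{\pi'}$, where $u,u'\in\mathcal U_\varepsilon$. Then*

$$J_{\pi'}(u')\ge\mathcal L_{\pi'}(x,u,\lambda)+\gamma\|u'-u\|_2^2-C_0|\pi'-\pi|_1^2 .\tag{16}$$

*Proof.* Suppose that for every large $j$ there is a counterexample with $\varepsilon=\gamma=1/j$ and $C_0=j$. By Lemma 5 we may assume that $\lambda_j\to\lambda\in\Lambda$. Put

$$z_j=x_j'-x_j,\qquad\Delta_j=u_j'-u_j,\qquad s_j=\|\Delta_j\|_2,\qquad\delta_j=|\pi_j'-\pi_j|_1,\qquad P_j=-\int\langle\vartheta_{\pi'_j}(t,x_j'),d\mu_j\rangle\ge0 .$$

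We have $J_{\pi_j'}(u_j')=\mathcal L_{\pi_j'}(x_j',u_j',\lambda_j)+P_j$. By (7), the values of $\mathcal L_{\pi_j'}-\mathcal L_{\pi_j}$ at $(x_j,u_j,\lambda_j)$ and at $(x_j',u_j',\lambda_j)$ differ by at most $C\delta_j(s_j+\delta_j)$. Thus Lemma 2 and the failure of (16) give

$$E_j+P_j+R_j+j\delta_j^2<s_j^2/j+C\delta_j(s_j+\delta_j).$$

Here $E_j\ge cs_j^2$ and $|R_j|\le C(s_j+\delta_j)^2$. It follows that $s_j>0$ for large $j$, and that

$$\delta_j=o(s_j),\qquad P_j=O(s_j^2),\qquad\limsup_{j\to\infty}\,(E_j+R_j)/s_j^2\le0 .\tag{17}$$

By (7) we may assume that $\Delta_j/s_j\rightharpoonup v$ in $L^2$ and that $z_j/s_j\to y$ uniformly and weakly in $W^{1,2}$. Subtract the state equations, and also the terminal conditions, and divide by $s_j$. In the limit we obtain the linearized equation and $D\widehat\psi\,y(1)=0$. Similarly,
$$s_j^{-1}\big(\vartheta_{\pi_j'}(t,x_j')-\vartheta_{\pi_j}(t,x_j)\big)\to D_x\widehat\vartheta\,y\quad\text{uniformly}.$$
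By (6) and the feasibility of $u_j'$,

$$\sum_i\int|D_x\widehat\vartheta_i\,y|\,d\mu_i=\lim_{j\to\infty}P_j/s_j=0 .$$

Hence $(y,v)\in\mathcal E_\lambda$.

For a.a. $t$, Lemma 4 applies to $K_j=H_{\pi_j}(t,x_j(t),\cdot,p_j(t))$. The maximum in (14) lies between $0$ and $|w|^2/(2c)$. Fatou's lemma therefore gives, for every bounded measurable $w$,

$$\liminf_{j\to\infty}2E_j/s_j^2\ge\int_0^1\big(2\langle w,v\rangle-\sigma_\lambda(t,w)\big)dt .$$

Choose $w(t)$ optimally among the first finitely many points of a countable dense set containing $0$, and let their number increase. By monotone convergence, the right-hand side may be replaced by $\int q_\lambda(t,v)\,dt$.

Now (17) and Lemma 2 yield $\Omega_\lambda(y,v)+\int q_\lambda(t,v)\,dt\le0$. By (B3), $(y,v)=0$. Then $R_j/s_j^2\to0$, and (17) contradicts $E_j\ge cs_j^2$. ■

**Theorem 1** *Assume (I), (II) and (B1)–(B3). Then (H) holds. The constants $\rho,\theta$ can be chosen so that $u_\pi$ is the only extremal control of $(\mathrm O)_\pi$ in $\mathcal U_\rho$, the value $J_\pi(u_\pi)$ is Lipschitz continuous in $\pi$, and*

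$$\|x_{\pi'}-x_\pi\|_{1,2}+\|u_{\pi'}-u_\pi\|_2\le C\Big(|\pi'-\pi|_1+\big|(f_{\pi'}-f_\pi,\ \psi_{\pi'}-\psi_\pi,\ \vartheta_{\pi'}-\vartheta_\pi)\big|_0^{1/2}\Big)\tag{18}$$

*for all $\pi,\pi'$ within distance $\theta$ of $\widehat\pi$.*

*Proof.* By (16) with $\pi'=\pi$, an extremal control in $\mathcal U_\rho$, where $\rho\le\varepsilon$, is the unique minimizer there. We must show that such a control exists.

For $u\in\mathcal U_\rho$, let $r_\pi(u)$ be the least $r\ge0$ such that

$$\pm\psi_{\pi,i}(x(1))\le r,\qquad\vartheta_{\pi,i}(t,x(t))\le r\qquad\text{for all }i\text{ and }t .\tag{19}$$

The control $u$ is feasible for data $\pi'$ obtained by shifting $\psi_\pi$ and $\vartheta_\pi$ by constants of size at most $Cr_\pi(u)$. If $\rho$ and $\theta$ are small, we may apply (16) to $\pi'$ and the reference extremal. For a sufficiently large fixed $M\ge N$, this gives

$$F_\pi(u):=J_\pi(u)+Mr_\pi(u)\ge J_{\widehat\pi}(\widehat u)+\gamma\|u-\widehat u\|_2^2-C|\pi-\widehat\pi|_2 .$$

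On the other hand, $F_\pi(\widehat u)\le J_{\widehat\pi}(\widehat u)+C|\pi-\widehat\pi|_2$.

The set $\mathcal U_\rho$ is complete in the $L^1$ metric, and $F_\pi$ is continuous and bounded on it. By the variational principle of Ekeland (1974), for each $j$ there is $u_j$ with $F_\pi(u_j)\le F_\pi(\widehat u)$ which minimizes $F_\pi(u)+j^{-1}\|u-u_j\|_1$ on $\mathcal U_\rho$. The two preceding estimates give $\|u_j-\widehat u\|_2^2\le C\theta$. Decrease $\theta$ so that $C\theta<\rho^2$.

Regard $r\ge0$ in (19) as a constant state variable with a free initial value. We apply the Pontryagin principle for state-constrained problems (Vinter, 2000, Chapter 9). It states that a local solution satisfies the conditions corresponding to (4)–(6), with the cost multiplied by some $\alpha\ge0$, with the usual sign, complementarity and transversality conditions at the endpoints, and with multipliers not all zero. Locality in $L^2$ reduces to locality in the state after adding the state variable $\int_0^t|u-u_j|^2ds$.

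The transversality condition for $r$ says that $\alpha M$ equals the total mass of the multipliers of (19) and of $r\ge0$. Hence we may take $\alpha=1$. We obtain a triple $\lambda_j$ satisfying (4) such that:

- the minimum in (5) is attained to within $j^{-1}\operatorname{diam}U$;
- $\vartheta_{\pi,i}(t,x_j(t))=r_\pi(u_j)$ on $\operatorname{supp}\mu_{j,i}$;
- $|\lambda_j|=M$ if $r_\pi(u_j)>0$.

For large $j$ this is an $\varepsilon_0$-extremal. Lemma 5 gives $|\lambda_j|<M$, so $u_j$ is feasible.

Along a subsequence, $x_j$ converges uniformly, $(\beta_j,\mu_j)$ converges weakly$^*$, and $p_j$ converges pointwise by Helly's theorem. For a.a. $t$, the functions $H_\pi(t,x_j(t),\cdot,p_j(t))$ converge uniformly on $U$ and have growth $c$. Hence their approximate minimizers $u_j(t)$ converge. Passing to the limit in (2)–(6), and redefining $p$ on a countable set, we obtain an extremal with control in $\mathcal U_\rho$.

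The multipliers are bounded and $\mathcal L_\pi(x_\pi,u_\pi,\lambda_\pi)=J_\pi(u_\pi)$. So (16) gives the Lipschitz continuity of the value. Finally, put $s=\|u_{\pi'}-u_\pi\|_2$ and $\delta=|\pi'-\pi|_1$. Adding (16) to the same inequality with $\pi$ and $\pi'$ interchanged, we get

$$2\gamma s^2\le(\mathcal L_{\pi'}-\mathcal L_\pi)(x_{\pi'},u_{\pi'},\lambda_{\pi'})-(\mathcal L_{\pi'}-\mathcal L_\pi)(x_\pi,u_\pi,\lambda_\pi)+2C_0\delta^2 .$$

The terms containing $\varphi$ and $g$ contribute at most $C\delta(s+\delta)$. Those containing $f,\psi,\vartheta$ are bounded by a constant times the $|\cdot|_0$-norm of their increments. Together with (7), this proves (18). ■

We turn to sensitivity.

**Theorem 2** *Under the assumptions of Theorem 1, let $\pi(h)$ be a family of data indexed by an open ball $O\subset\mathbb R^d$, with $|\pi(h)-\widehat\pi|_2<\theta$. Suppose that, for each $t$, the data are of class $C^2$ in $(x,u,h)$, with uniformly bounded derivatives up to order two. Put $\xi_h=(x_{\pi(h)},u_{\pi(h)})\in X:=W^{1,2}\times L^2$.*

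*Then $h\mapsto\xi_h$ is Fréchet differentiable almost everywhere and belongs to $W^{1,2}(O;X)$. More precisely, it is absolutely continuous on every segment $\{h+re\mid0\le r\le\bar r\}\subset O$, where $|e|=1$, and*

$$\int_0^{\bar r}\Big\|\frac{d}{dr}\xi_{h+re}\Big\|_X^2\,dr\le C,\tag{20}$$

*with $C$ independent of the segment.*

*Proof.* Let $V(h)$ be the optimal value, and choose a multiplier $\lambda_h$ for each $h$. The function $h'\mapsto\mathcal L_{\pi(h')}(\xi_h,\lambda_h)$ equals $V(h)$ at $h'=h$. Its gradient is bounded and Lipschitz continuous, uniformly in $h$. Denote the gradient at $h'=h$ by $\zeta(h)$. Since $|\pi(h')-\pi(h)|_1\le C|h'-h|$, inequalities (16) and (7) give constants $\gamma_1,C_1>0$ such that

$$V(h')\ge V(h)+\langle\zeta(h),h'-h\rangle+\gamma_1\|\xi_{h'}-\xi_h\|_X^2-C_1|h'-h|^2 .$$

With $W(h)=V(h)+C_1|h|^2$ and $\eta(h)=\zeta(h)+2C_1h$, this reads

$$\gamma_1\|\xi_{h'}-\xi_h\|_X^2\le W(h')-W(h)-\langle\eta(h),h'-h\rangle .\tag{21}$$

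In particular, $W$ is convex and $\eta(h)$ is a subgradient. Symmetrizing (21), we find for every partition $0=r_0<r_1<\dots$ of $[0,\bar r]$ that

$$2\gamma_1\sum_i\frac{\|\xi_{h+r_{i+1}e}-\xi_{h+r_ie}\|_X^2}{r_{i+1}-r_i}\le\langle\eta(h+\bar re)-\eta(h),e\rangle\le C .$$

Thus the piecewise affine interpolants are bounded in $W^{1,2}(0,\bar r;X)$. They converge uniformly as the mesh tends to zero, which proves (20). Membership in $W^{1,2}(O;X)$ follows by Fubini's theorem.

By Alexandrov's theorem, the right-hand side of (21) is $O(|h'-h|^2)$ for a.a. $h$. Hence the relatively closed sets
$$O_j=\{h\in O\mid\|\xi_{h'}-\xi_h\|_X\le j|h'-h|\text{ for all }h'\in O\}$$
cover almost all of $O$. We finish with Stepanov's argument. The restriction of $\xi$ to $O_j$ has a Lipschitz extension, which is Fréchet differentiable a.e. because $X$ is a Hilbert space. At a density point $h$ of $O_j$, we have $\operatorname{dist}(h',O_j)=o(|h'-h|)$. So $\xi_{h'}$ differs from the extension by $o(|h'-h|)$, and the two maps have the same derivative at almost every point of $O_j$. ■

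The class $W^{1,2}$ in Theorem 2 is exact.

**Proposition 2** *Let $Y\in W^{1,2}(0,1;\mathbb R)$. There is a family of convex linear-quadratic problems with one state constraint, with data continuous in $t$ and affine in $h\in[0,1]$, having the following properties. Conditions (I), (II) and (B1)–(B3) hold at the solution for every $h$. The first component of the optimal control is $Y(h)\chi(t)$, where $\chi\ne0$ is a fixed function.*

*Proof.* The uncentered Hardy–Littlewood maximal function of $Y'$ belongs to $L^2$. Choose $W\in C^1[0,1]$ such that $W'$ is absolutely continuous and $W''$ is the square of that function. Between any two points $r\ne h$ we have $W''\ge(Y(h)-Y(r))^2/(h-r)^2$. Therefore

$$W(h)-W(r)-W'(r)(h-r)\ge\tfrac12(Y(h)-Y(r))^2 .\tag{22}$$

Let $\chi$ be continuous, vanish on $[\frac12,1]$ and satisfy $\|\chi\|_2=1$. Let $U\subset\mathbb R^2$ be a large square and $M$ a large constant. With $r=\max\{0,2t-1\}$, consider

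$$\dot x=\chi(t)u,\qquad J=\tfrac12\|u\|_2^2+x_2(1)-\tfrac12x_2(1)^2,$$

$$\vartheta=-Y(r)x_1-x_2+\tfrac12Y(r)^2+W(r)+W'(r)(h-r)-M\max\{0,1-2t\}.$$

The Schwarz inequality and the constraint at $t=(1+h)/2$ give

$$J\ge\tfrac12x_1(1)^2+x_2(1)\ge W(h)+\tfrac12(x_1(1)-Y(h))^2 .$$

The value $W(h)$ can be attained only by $u=\chi\cdot\big(Y(h),\,W(h)-\frac12Y(h)^2\big)$. This control is feasible by (22), and its constraint is inactive for $t<\frac12$ when $M$ is large.

The Dirac measure at $(1+h)/2$ gives a multiplier. By the second component of (5), every multiplier has mass one, and a singular multiplier would have mass zero. So (II) and (B1) hold. The Hamiltonian is strongly convex in $u$, which gives (B2). The form in (B3) equals $\|v\|_2^2-y_2(1)^2$. It is nonnegative and vanishes only when $v$ is a multiple of $(0,\chi)$. Such a direction belongs to $\mathcal E_\lambda$ only if it is zero. ■

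REMARK 3 Smoothness in time does not improve the exponents in general. Take $\chi$ smooth and supported in $[0,\frac14]$, and let $\chi_1$ be smooth, positive on $[0,\frac12)$ and zero on $[\frac12,1]$. Use the constraint $hr-r^Nx_1-x_2-M\chi_1(t)\le0$, where $r=2t-1$ and $N$ is even. The same computation, with the active point given by $h=Nr^{2N-1}$, yields $x_1(1)=|h/N|^{N/(2N-1)}$. Thus no Hölder exponent above $1/2$, and no integrability exponent above $2$, is valid for all problems with $C^\infty$ data.

## 5. Necessary conditions for well-posedness

Throughout this section we assume (H). As in Dontchev and Malanowski (2000) and Malanowski (2007), we construct perturbed problems with prescribed extremals. Since (H) concerns only minimizers, we must first show that these extremals are minimizers. The proof adapts a monotonicity argument familiar from the theory of tilt stability (Poliquin and Rockafellar, 1998) to tilts that are small in $L^\infty$.

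**Proposition 3** *There is $\gamma>0$ such that, for every $N>0$, there is $\varepsilon>0$ with the following property. If $|\pi-\widehat\pi|_2\le\varepsilon$ and $(x,u,\lambda)$ is an extremal of $(\mathrm O)_\pi$ with $u\in\mathcal U_\varepsilon$ and $|\lambda|\le N$, then $u=u_\pi$ and*

$$J_\pi(u')\ge J_\pi(u)+\gamma\|u'-u\|_2^2\qquad\text{for all feasible }u'\in\mathcal U_\rho .\tag{23}$$

*Proof.* Let $\mathcal A=\{a\in L^2\mid|a(t)|\le\kappa\text{ a.e.}\}$. Choose $\kappa>0$ so small that subtracting $\langle a(t),u\rangle$ from the running cost changes the data by at most $\theta/3$. For $|\pi-\widehat\pi|_2<2\theta/3$, denote the solution of the problem tilted in this way by $u^a$.

Comparing costs shows that $a\mapsto u^a$ is monotone for the scalar product $(\cdot,\cdot)$ of $L^2$. By (H), it is continuous on finite-dimensional subsets of $\mathcal A$. A variational inequality for such an operator on a closed bounded convex set has a solution (Kinderlehrer and Stampacchia, 1980, Chapter III). Apply this to $a\mapsto a/r+u^a-w$, where $r>0$ and $w\in L^2$ are given. We obtain $a\in\mathcal A$ such that

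$$a(t)=P_\kappa\big(r(w(t)-u^a(t))\big)\quad\text{a.e.},\tag{24}$$

where $P_\kappa$ is the projection onto the ball of radius $\kappa$ in $\mathbb R^m$.

Let $|\pi-\widehat\pi|_2<\theta/3$. Choose $\gamma$ so small that $2\gamma\max_U|u|\le\kappa$ and that subtracting $\gamma|u|^2$ from the running cost changes the data by at most $\theta/3$. Use (24) for these modified data, with $w=0$ and $r=2\gamma$. Then $a=-2\gamma u^a$, so $u^a$ minimizes $J_\pi(\cdot)-\gamma\|\cdot-u^a\|_2^2$. Hence $u^a=u_\pi$, and (23) holds with $u_\pi$ in place of $u$.

It remains to prove that $u=u_\pi$. By Lemma 2 and (7), there is $C_N>0$ such that $J_\pi(u')-J_\pi(u)\ge-C_N\|u'-u\|_1^2$ for all feasible $u'\in\mathcal U_\rho$. Use (24) for $\pi$, with $w=u$ and $r=4C_N$. Put

$$\Delta=u-u^a,\qquad I=(a,\Delta)=\int_0^1\min\{r|\Delta|^2,\kappa|\Delta|\}\,dt .$$

Then $\|\Delta\|_1\le(I/r)^{1/2}+I/\kappa$. By the optimality of $u^a$,

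$$I\le J_\pi(u)-J_\pi(u^a)\le C_N\|\Delta\|_1^2\le I/2+2C_NI^2/\kappa^2 .$$

So either $I=0$ or $I\ge\kappa^2/(4C_N)$. Monotonicity gives $(a,u^a-u_\pi)\ge0$, and therefore $I\le\kappa\|u-u_\pi\|_1$. For small $\varepsilon$ this excludes the second alternative. Hence $\Delta=0$, $a=0$ and $u=u_\pi$. ■

To exclude singular multipliers, we would like to add a large quadratic term to the constraints and so make the problem infeasible. Such a term is not a small perturbation. We reproduce its effect on the solution by a small affine term, which is found as a fixed point.

**Lemma 6** *Property (H) implies (B1).*

*Proof.* Let $\lambda=(p,\beta,\mu)\in\Lambda$, and suppose that $\lambda^0=(p^0,\beta^0,\mu^0)$ is a singular multiplier. Put $e(t)=p^0(t)/|p^0(t)|$, with $e(t)=0$ where $p^0(t)=0$. For $\alpha>0$, $r\in[0,\alpha]$ and a continuous function $b$ with $\|b\|_\infty\le\alpha$, put $A_b(t,x)=\langle b(t),x-\widehat x(t)\rangle$ and

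$$f_b=f+\big(A_b+\alpha|u-\widehat u(t)|^2\big)e(t),\qquad\psi_{b,r}=\psi+(A_b(1,\cdot)+r)\beta^0,\qquad\vartheta_{b,r,i}=\vartheta_i+A_b+r .$$

Let $p_b$ solve (4) along $(\widehat x,\widehat u)$ for these constraints, the original cost and $(\beta,\mu)$. It does not depend on $r$, depends continuously on $b$ in the uniform norm, and satisfies $\|p_b-p\|_\infty\le C\alpha$. Complete the data $\pi_{b,r}$ by $g$ and by

$$\varphi_b=\varphi+\langle p(t),f(t,\widehat x(t),u)\rangle-\langle p_b(t),f_b(t,\widehat x(t),u)\rangle .$$

The added term does not depend on $x$, so it does not affect (4). It restores the original Hamiltonian along $\widehat x$, as a function of $u$. Thus $(\widehat x,\widehat u,(p_b,\beta,\mu))$ is an extremal for $\pi_{b,0}$. We have $|\pi_{b,r}-\widehat\pi|_2\le C\alpha$. Fix $\alpha$ so small that (H) and Proposition 3 apply. The optimal trajectory $x_{b,r}$ then depends continuously on $(b,r)$, and $x_{b,0}=\widehat x$ for every $b$.

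Let $\mathcal L^0_\pi(x,u)$ be the Lagrangian with zero cost and multiplier $\lambda^0$. Put $z=x-\widehat x$ and $\Delta=u-\widehat u$. In (10), applied to $\mathcal L^0_{\widehat\pi}$, we have $E\ge0$, and the first integrand of $R$ is bounded by $C|p^0|(|z|^2+|z||\Delta|)$. By Young's inequality there is $M$ such that

$$\mathcal L^0_{\widehat\pi}(x,u)+\int_0^1|p^0|\big(M|z|^2+\alpha|\Delta|^2\big)dt+M|\beta^0|^2|z(1)|^2+M\sum_i\int|z|^2d\mu_i^0\ge0\tag{25}$$

for all controls $u$ and all Lipschitz arcs $x$ in $B_n$ starting at $0$.

The functions $M(x_{b,r}-\widehat x)$ have a common Lipschitz constant $L$. Let $\mathcal B$ be the set of $L$-Lipschitz functions with $\|b\|_\infty\le\alpha$. It is convex and compact in the uniform norm. By uniform continuity on $\mathcal B\times[0,\alpha]$, the map $b\mapsto M(x_{b,r}-\widehat x)$ sends $\mathcal B$ into itself for small $r>0$. By Schauder's theorem it has a fixed point.

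Let $(x,u)$ be the corresponding optimal pair. Then $A_b(t,x(t))=M|z(t)|^2$. Feasibility and (25) give

$$0\ge\mathcal L^0_{\pi_{b,r}}(x,u)\ge r\Big(|\beta^0|^2+\sum_i\mu_i^0([0,1])\Big)>0,$$

which is a contradiction. ■

When the multipliers are not unique, the usual second order necessary conditions control only a maximum over $\Lambda$. The next lemma reaches each individual multiplier. It does so by perturbing the constraints until two prescribed pairs are both feasible and both satisfy (6).

**Lemma 7** *Let $\lambda=(p,\beta,\mu)\in\Lambda$. Suppose we are given positive numbers $s_j\to0$ and $\varepsilon_j\to0$, nonnegative vector measures $\mu_j$, controls $u_j$ and $u_j'=u_j+\Delta_j$, Lipschitz arcs $z_j$ with $z_j(0)=0$, and functions $K_j(t,u)$ measurable in $t$. With $n_j$ given by (9), assume the following.*

*(i) $\mu_j\to\mu$ weakly$^*$, and $\widehat\vartheta_i\ge-\varepsilon_j$ on $\operatorname{supp}\mu_{j,i}$.*

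*(ii) $u_j\to\widehat u$ in $L^2$. For a.a. $t$, the point $u_j(t)$ minimizes $K_j(t,\cdot)$ on $U$, and*
$$\|K_j(t,\cdot)-H(t,\widehat x(t),\cdot,p(t)+n_j(t))\|_{C^2}\le\varepsilon_j .$$

*(iii) For a.a. $t$,*
$$|\dot z_j-D_xf(t,\widehat x,u_j')z_j-f(t,\widehat x,u_j')+f(t,\widehat x,u_j)|\le\varepsilon_j(|z_j|+|\Delta_j|).$$

*(iv) $D\widehat\psi\,z_j(1)=0$, and $D_x\widehat\vartheta_i\,z_j=0$ on $\operatorname{supp}\mu_{j,i}$.*

*(v) $z_j/s_j\to y$ uniformly and $\Delta_j/s_j\rightharpoonup v$ in $L^2$.*

*Then, with $\gamma$ from Proposition 3,*

$$\frac2{s_j^2}\int_0^1\big(K_j(t,u_j')-K_j(t,u_j)\big)dt+\Omega_\lambda(y,v)\ge2\gamma\|\Delta_j/s_j\|_2^2-o(1).\tag{26}$$

*Proof.* Let $x_j$ be the trajectory of $u_j$ for the reference dynamics, and put $x_j'=x_j+z_j$. Both arcs tend uniformly to $\widehat x$. Put $\zeta_j=(z_j,\Delta_j)$ and $r_j=\dot x_j'-f(t,x_j',u_j')$. Then

$$r_j=\dot z_j-\big[f(t,x_j',u_j')-f(t,x_j,u_j')\big]-\big[f(t,x_j,u_j')-f(t,x_j,u_j)\big].$$

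By (iii) and the boundedness of the second derivatives of $f$, we have $|r_j|\le o(1)|\zeta_j|$ uniformly for a.a. $t$. Define

$$\begin{aligned}f_j(t,x,u)&=f(t,x,u)+\frac{\langle\zeta_j(t),(x-x_j(t),\,u-u_j(t))\rangle}{|\zeta_j(t)|^2}\,r_j(t),\\ \psi_j(x)&=\psi(x)-\psi(x_j(1))-\Big(\int_0^1D\psi(x_j(1)+rz_j(1))\,dr-D\widehat\psi\Big)(x-x_j(1)),\\ \vartheta_j(t,x)&=\vartheta(t,x)-\vartheta(t,x_j(t))-\Big(\int_0^1D_x\vartheta(t,x_j+rz_j)\,dr-D_x\widehat\vartheta(t)\Big)(x-x_j(t))-d_j(t).\end{aligned}$$

The fraction is taken to be zero where $\zeta_j(t)=0$, and

$$d_{j,i}(t)=\max\big\{-\widehat\vartheta_i(t)-\varepsilon_j,\ |D_x\widehat\vartheta_i(t)z_j(t)|\big\}.$$

The function $d_{j,i}$ is continuous, vanishes on $\operatorname{supp}\mu_{j,i}$, and tends uniformly to $-\widehat\vartheta_i$. Hence $(f_j,\psi_j,\vartheta_j)\to(f,\psi,\vartheta)$ in $|\cdot|_2$.

Both $(x_j,u_j)$ and $(x_j',u_j')$ satisfy the state equation for $f_j$ and the terminal condition for $\psi_j$. Moreover,
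$$\vartheta_j(t,x_j)=-d_j,\qquad\vartheta_j(t,x_j')=D_x\widehat\vartheta\,z_j-d_j .$$
So both pairs are feasible, and both satisfy (6) with $\mu_j$.

Let $p_j$ solve (4) along $(x_j,u_j)$ for the new constraints, the original cost and $(\beta,\mu_j)$. By Lemma 1, $p_j-p-n_j\to0$ uniformly. Put

$$\varphi_j(t,x,u)=\varphi(t,x,u)+K_j(t,u)-\varphi(t,x_j(t),u)-\langle p_j(t),f_j(t,x_j(t),u)\rangle .$$

By (ii), $\pi_j:=(\varphi_j,f_j,g,\psi_j,\vartheta_j)\to\widehat\pi$. The adjoint equation is unchanged, and $H_{\pi_j}(t,x_j(t),\cdot,p_j(t))=K_j(t,\cdot)$. Thus $(x_j,u_j)$ is an extremal with multiplier $\lambda_j=(p_j,\beta,\mu_j)\to\lambda$.

For both pairs the cost equals the Lagrangian. Proposition 3 and Lemma 2 therefore give $E_j+R_j\ge\gamma\|\Delta_j\|_2^2$ for large $j$, and (26) follows. ■

**Lemma 8** *Property (H) implies (B2).*

*Proof.* Let $\lambda\in\Lambda$ and $\bar p=p(\tau)+D_x\widehat\vartheta^*(\tau)\nu$, where $0\le\nu\le\mu(\{\tau\})$. Suppose that $K=H(\tau,\widehat x(\tau),\cdot,\bar p)$ is not regular. By Lemma 3(a), there are functions $K^j\to K$ in $C^2$, each having two distinct minimizers $w_j,w_j'$ on $U$.

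We split the atom at $\tau$. Put

$$\begin{aligned}I_j&=(\tau,\tau+1/j),&\mu_j&=\mu|_{[0,1]\setminus I_j}+\nu(\delta_{\tau+1/j}-\delta_\tau)&&\text{if }\tau<1,\\ I_j&=(1-1/j,1),&\mu_j&=\mu|_{[0,1]\setminus I_j}+(\mu(\{1\})-\nu)(\delta_{1-1/j}-\delta_1)&&\text{if }\tau=1 .\end{aligned}$$

These measures are nonnegative, satisfy (i), and have no support in $I_j$. Since $\mu(I_j)\to0$, formula (9) shows that $p+n_j\to\bar p$ uniformly on $I_j$, and that $n_j\to0$ uniformly outside $\overline{I_j}$.

Outside $I_j$, put $K_j(t,\cdot)=H(t,\widehat x(t),\cdot,p(t))$ and $u_j=u_j'=\widehat u$. On $I_j$, put $K_j(t,\cdot)=K^j$. Let $(u_j,u_j')=(w_j,w_j')$ on the left half of $I_j$ and $(u_j,u_j')=(w_j',w_j)$ on the right half. Then (ii) holds. Define $z_j$ by

$$\dot z_j=f(\tau,\widehat x(\tau),u_j')-f(\tau,\widehat x(\tau),u_j),\qquad z_j(0)=0 .$$

This arc vanishes outside $I_j$, which gives (iv). On $I_j$ we have $|\Delta_j|=|w_j'-w_j|$ and $|z_j|\le C|\Delta_j|/j$. Together with the continuity of $D_uf$, this gives (iii). Finally, (v) holds with $s_j=\|\Delta_j\|_2$ and $(y,v)=0$.

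The integral in (26) vanishes, so $0\ge2\gamma-o(1)$. This is a contradiction. ■

It remains to prove (B3). Fix $\lambda\in\Lambda$. By Lemma 8 and (15), the maps $\omega_\lambda(t,\cdot)$ are defined and uniformly Lipschitz on a ball that does not depend on $t$. Let $e_a(t,u)$ be the function from (11) associated with $K=H(t,\widehat x(t),\cdot,p(t))$. We first show that the lower estimate used in Proposition 1 is attained.

**Lemma 9** *Let $v\in L^2$, $v\ne0$, and suppose that $Q:=\int_0^1q_\lambda(t,v)\,dt<\infty$. There are functions $a_\ell\to0$ in $L^\infty$, numbers $0<s_\ell\to0$, and controls $u_\ell=\omega_\lambda(t,a_\ell)$ and $u_\ell'$, both converging to $\widehat u$ in $L^\infty$, with the following properties. The functions $v_\ell=(u_\ell'-u_\ell)/s_\ell$ vanish wherever $v$ does, and*

$$v_\ell\rightharpoonup v\ \text{ in }L^2,\qquad\limsup_{\ell\to\infty}\frac2{s_\ell^2}\int_0^1e_{a_\ell(t)}(t,u_\ell'(t))\,dt\le Q .\tag{27}$$

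*Proof.* Let $T=\{t\mid v(t)\ne0\}$, and let $Y_1,Y_2,\dots$ be bounded functions that form a dense subset of $L^2$. Fix a large $\ell$. Consider all pairs $(a,w)$ of bounded measurable functions on $T$ such that $|a(t)|<1/\ell$ and $S(t)=D_a\omega_\lambda(t,a(t))$ exists a.e. Note that $\langle w,Sw\rangle\ge0$.

A product measurable set with nonempty sections has a measurable selection (Castaing and Valadier, 1977, Chapter III). By (13), for every bounded measurable $Y$ and every $\varepsilon>0$ we can therefore choose $a$ so that

$$\langle Y(t),S(t)Y(t)\rangle\ge\sigma_\lambda(t,Y(t))-\varepsilon\quad\text{a.e. on }T .\tag{28}$$

Let $\mathcal C\subset\mathbb R^{\ell+1}$ consist of all vectors

$$\Big(\int_T\langle Y_1,Sw\rangle\,dt,\ \dots,\ \int_T\langle Y_\ell,Sw\rangle\,dt,\ r\Big),\qquad r\ge\int_T\langle w,Sw\rangle\,dt .$$

Two pairs $(a,w)$ can be pasted together along any measurable set. Hence $\mathcal C$ is convex, by Lyapunov's theorem on the range of a nonatomic vector measure. We claim that its closure contains the point
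$$\big((Y_1,v),\dots,(Y_\ell,v),Q\big).$$

Otherwise, strict separation gives $Y\in\operatorname{span}\{Y_1,\dots,Y_\ell\}$ and $\alpha\ge0$ such that

$$2(Y,v)-\alpha Q>\sup_{(a,w)}\int_T\big(2\langle Y,Sw\rangle-\alpha\langle w,Sw\rangle\big)dt .$$

The inequality persists if $\alpha$ is slightly increased, so after scaling we may assume $\alpha=1$. Taking $w=Y$ and using (28), we get $2(Y,v)-Q>\int_T\sigma_\lambda(t,Y)\,dt$. This contradicts the definition of $q_\lambda$, and the claim is proved.

Choose $(a_\ell,w_\ell)$ that approximates this point to within $1/\ell$, and extend both functions by zero outside $T$. Put $u_\ell'=\omega_\lambda(t,a_\ell+sw_\ell)$. As $s\downarrow0$, we have, boundedly a.e.,

$$(u_\ell'-u_\ell)/s\to Sw_\ell,\qquad2s^{-2}e_{a_\ell}(t,u_\ell')\to\langle w_\ell,Sw_\ell\rangle .$$

The second limit follows from the equality case of (11), and both expressions vanish outside $T$. Choose $s_\ell\le1/\ell$ so small that $s_\ell\|w_\ell\|_\infty\le1/\ell$ and that the resulting errors in the $\ell+1$ integrals are below $1/\ell$.

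This gives the inequality in (27), and $(Y_i,v_\ell)\to(Y_i,v)$ for each $i$. By (15), $2c_\lambda\|v_\ell\|_2^2\le Q+o(1)$. Hence $v_\ell\rightharpoonup v$. ■

**Lemma 10** *Property (H) implies (B3).*

*Proof.* Let $(y,v)\in\mathcal E_\lambda$ be nonzero, so that $v\ne0$. We may assume that $Q=\int q_\lambda(t,v)\,dt$ is finite. Take the sequences of Lemma 9.

For each $j$, remove finitely many points from $[0,1]$ so that the remaining open intervals have length and $\mu$-mass at most $1/j$. In each interval, move the mass of $\mu_i$, if there is any, to one point of $\operatorname{supp}\mu_i$ in that interval. The resulting measures $\mu_j$ have finite supports, with $\operatorname{supp}\mu_{j,i}\subset\operatorname{supp}\mu_i$. They tend weakly$^*$ to $\mu$, and $n_j\to0$ uniformly. Let $T_j=\{0,1\}\cup\operatorname{supp}\mu_j$.

Let $\Psi$ be the fundamental matrix of $\dot y=D_x\widehat fy$. For each component $I$ of $[0,1]\setminus T_j$, put $b_I=0$ if $v=0$ a.e. on $I$. Otherwise put

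$$b_I=\Big(\int_I|v_\ell|\,dt\Big)^{-1}\int_I\Psi^{-1}D_u\widehat f\,(v-v_\ell)\,dt .$$

In the second case, weak convergence gives $\liminf_\ell\int_I|v_\ell|\,dt\ge\int_I|v|\,dt>0$, and so $b_I\to0$ as $\ell\to\infty$. Choose $\ell=\ell(j)\ge j$ such that $|b_I|\le1/j$ for all $I$. Define $y_j$ by

$$\dot y_j=D_x\widehat fy_j+D_u\widehat fv_\ell+|v_\ell|\,\Psi b_I\ \text{ on each }I,\qquad y_j(0)=0 .$$

The derivative of $\Psi^{-1}(y_j-y)$ has integral zero over every $I$. Hence $y_j=y$ on $T_j$. Also, $y_j\to y$ uniformly.

Apply Lemma 7 to $\mu_j$, $u_\ell$, $u_\ell'$, $s_\ell$, the arcs $z_j=s_\ell y_j$ and the functions

$$K_j(t,u)=H(t,\widehat x(t),u,p(t))-\langle a_\ell(t),u\rangle .$$

Conditions (i), (ii) and (v) hold by construction. Condition (iv) holds because $y_j=y$ on $T_j$ and $(y,v)\in\mathcal E_\lambda$. Condition (iii) follows from $|b_I|\le1/j$ and the uniform convergence of $u_\ell$ and $u_\ell'$ to $\widehat u$. From (26) and (27) we obtain

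$$Q+\Omega_\lambda(y,v)\ge2\gamma\liminf_{j\to\infty}\|v_{\ell(j)}\|_2^2\ge2\gamma\|v\|_2^2>0 .\qquad\blacksquare$$

Theorem 1 and Lemmas 6, 8 and 10 together give the main result.

**Theorem 3** *Under the standing assumptions (I) and (II), property (H) holds if and only if conditions (B1)–(B3) are satisfied. In particular, (H) alone implies, on possibly smaller neighborhoods, the uniqueness of the extremal control, the estimate (18) and the conclusions of Theorem 2.*

REMARK 4 The existence of a multiplier at the reference point is assumed in (II), as it is in Kojima (1980) and Malanowski (2007). We have not shown that it follows from (H) alone. It does follow if the optimal value is also Lipschitz continuous in $\pi$. In that case the shifts used in the proof of Theorem 1 show that $\widehat u$ is a local minimizer of $J_{\widehat\pi}+Mr_{\widehat\pi}$ for large $M$. The Pontryagin principle, applied as in that proof, then gives an element of $\Lambda$. Thus, under (I), for any feasible $\widehat u$ with trajectory in $\operatorname{int}B_n$, property (H) together with a Lipschitz continuous optimal value is equivalent to $\Lambda\ne\emptyset$ together with (B1)–(B3).

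## References

BENKO, M. and ROCKAFELLAR, R.T. (2024) Primal-dual stability in local optimality. arXiv:2401.00601.

BONNANS, J.F. and HERMANT, A. (2009) Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **26**, 561–598.

BONNANS, J.F. and SHAPIRO, A. (2000) *Perturbation Analysis of Optimization Problems*. Springer, New York.

CASTAING, C. and VALADIER, M. (1977) *Convex Analysis and Measurable Multifunctions*. Lecture Notes in Mathematics **580**, Springer, Berlin.

COMINETTI, R. and CORREA, R. (1990) A generalized second-order derivative in nonsmooth optimization. *SIAM J. Control Optim.* **28**, 789–809.

DONTCHEV, A.L. and HAGER, W.W. (1998) Lipschitzian stability for state constrained nonlinear optimal control. *SIAM J. Control Optim.* **36**, 698–718.

DONTCHEV, A.L. and MALANOWSKI, K. (2000) A characterization of Lipschitzian stability in optimal control. In: A. Ioffe, S. Reich and I. Shafrir, eds., *Calculus of Variations and Optimal Control*, Chapman & Hall, Boca Raton, 62–76.

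EKELAND, I. (1974) On the variational principle. *J. Math. Anal. Appl.* **47**, 324–353.

GÜNZEL, H. and JONGEN, H.Th. (2006) Strong stability implies Mangasarian–Fromovitz constraint qualification. *Optimization* **55**, 605–610.

HERMANT, A. (2009) Stability analysis of optimal control problems with a second-order state constraint. *SIAM J. Optim.* **20**, 104–129.

JORK, N.A., OSMOLOVSKII, N.P. and VELIOV, V.M. (2024) Strong metric (sub)regularity in optimal control. arXiv:2409.19452.

KINDERLEHRER, D. and STAMPACCHIA, G. (1980) *An Introduction to Variational Inequalities and Their Applications*. Academic Press, New York.

KOJIMA, M. (1980) Strongly stable stationary solutions in nonlinear programs. In: S.M. Robinson, ed., *Analysis and Computation of Fixed Points*, Academic Press, New York, 93–138.

MALANOWSKI, K. (1995) Stability and sensitivity of solutions to nonlinear optimal control problems. *Appl. Math. Optim.* **32**, 111–141.

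MALANOWSKI, K. (2007) A characterization of stability and sensitivity properties for state-constrained optimal control. *Control and Cybernetics* **36** (3).

MORDUKHOVICH, B.S. and NGHIA, T.T.A. (2014) Full Lipschitzian and Hölderian stability in optimization with applications to mathematical programming and optimal control. *SIAM J. Optim.* **24**, 1344–1381.

POLIQUIN, R.A. and ROCKAFELLAR, R.T. (1998) Tilt stability of a local minimum. *SIAM J. Optim.* **8**, 287–299.

QUI, N.T. and WACHSMUTH, D. (2017) Full stability for a class of control problems of semilinear elliptic partial differential equations. arXiv:1710.07488.

ROBINSON, S.M. (1982) Generalized equations and their solutions, Part II: Applications to nonlinear programming. *Math. Programming Study* **19**, 200–221.

VINTER, R.B. (2000) *Optimal Control*. Birkhäuser, Boston.
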